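\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The Fastest Possible Decay of Localized Data for a String with Local Degenerate Kelvin-Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a single solution of the string equation
$$
u_{tt}-[u_x+b(x)u_{xt}]_x=0,\qquad x\in(-1,1),\ t>0,
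$$
with fixed ends can decay, when $b=0$ on $(-1,0)$ and $b(x)=x^\alpha$ on $(0,1)$, $0\le\alpha<1$. Han, Liu and Zhang obtained the rate $t^{-\frac{2-\alpha}{1-\alpha}}$ for data in the domain of the generator. It implies decay faster than every power for smooth data supported away from the interface and the ends.

We find the exact limit of such improvements for data that vanish on some subinterval of the undamped part. If $M\ge0$ is nondecreasing, then a nonzero solution with such data and energy norm $O(e^{-M(t)})$ exists if and only if
$$
\int_1^\infty\Big(\frac{M(t)}{t}\Big)^{1+\frac{2-\alpha}{1-\alpha}}dt<\infty .
$$
We also prove that for every nonzero finite-energy datum supported in $(0,1]$, the norm of the solution is $\exp\big(-(K+o(1))t^{\frac{2-\alpha}{4-3\alpha}}\big)$ with $0<K<\infty$. If the initial displacement or the initial velocity is zero, $K$ is an explicit function of the distance from the support to the interface.
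\end{abstract}

\noindent{\bf Keywords:} local Kelvin-Voigt damping, lower bounds, individual solutions, quasianalyticity.

\section{Introduction}

We consider a string with fixed ends, whose left half is elastic and whose right half is made of a Kelvin-Voigt material. Its displacement satisfies
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
u_{tt}-[u_x+b(x)u_{xt}]_x=0, & x\in(-1,1),\ t>0,\\[1mm]
u(-1,t)=u(1,t)=0, & t>0,\\[1mm]
u(x,0)=u_0(x),\quad u_t(x,0)=v_0(x), & x\in(-1,1).
\end{array}\right.
\end{equation}
Throughout the paper,
\begin{equation}\label{H}
b(x)=0\ \text{ on }[-1,0),\qquad b(x)=x^\alpha\ \text{ on }(0,1],\qquad 0\le\alpha<1. \tag{H}
\end{equation}
We write $U_0=(u_0,v_0)$ and $U(t)=(u(\cdot,t),u_t(\cdot,t))$, and $\|U(t)\|$ is the energy norm.

Local Kelvin-Voigt damping with a discontinuous coefficient does not stabilize a string exponentially \cite{CLL,LL}. For $\alpha=0$, classical solutions decay like $t^{-2}$ \cite{LR,BT}, and this order is optimal \cite{Alves}; see also \cite{GNW}. For $\alpha\ge1$ the decay is exponential \cite{LZ}. In the intermediate range, Han, Liu and Zhang \cite{HLZ} improved the rate of \cite{HLW} to
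\begin{equation}\label{HLZ}
\|U(t)\|\le Ct^{-\frac{2-\alpha}{1-\alpha}}\|U_0\|_{D(\cA)},\qquad t\ge1,
\end{equation}
where $\cA$ is the generator of the semigroup. For higher dimensions we refer to \cite{BS}, and for recent results on related models to \cite{DPS,RLZ}.

The optimality statements in \cite{Alves,BS,GNW} concern the worst data in $D(\cA)$. They give no lower bound for the solution with a prescribed datum, and many data do much better than \eqref{HLZ}. For instance, smooth data with compact support in $(-1,0)\cup(0,1)$ belong to the domain of every power of $\cA$. By iterating \eqref{HLZ}, one sees that the corresponding solutions decay faster than any power of $t$. We ask how much faster they can decay. Some condition on the data is needed for a subexponential lower bound, since eigenvectors decay exponentially. The following one is enough.

\begin{definition}
A finite-energy datum $U_0$ is called \emph{localized} if it vanishes on some nonempty open subinterval of $(-1,0)$.
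\end{definition}

The subinterval may be arbitrarily short, and nothing is required outside it. Our first result is an integral test that characterizes the decay rates attained by nonzero localized data (Theorem \ref{th1}). The exponent in the test is one plus the exponent in \eqref{HLZ}. In particular, \emph{every} nonzero localized datum satisfies
$$
\|U(t)\|\ge\exp\big(-o(t^{\frac{2-\alpha}{3-2\alpha}})\big),\qquad t\to\infty,
$$
and the power $\frac{2-\alpha}{3-2\alpha}$ cannot be lowered. For example, when $\alpha=0$, the bound $\|U(t)\|=O(\exp(-t^{2/3}(\log t)^{-q}))$ holds for some nonzero localized datum if and only if $q>1/3$.

One might expect a disturbance placed inside the damped half to disappear exponentially fast. This never happens, and our second result gives the logarithmic asymptotics of every such solution (Theorem \ref{th2}). For example, let $\alpha=0$, $u_0=0$ and $0\ne v_0\in L^2$, with $d=\min\supp v_0>0$. Then
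$$
\|U(t)\|=\exp\big(-(1+o(1))\sqrt{2dt}\,\big),
$$
whatever the shape or the smoothness of $v_0$. To our knowledge, both theorems are new even for $\alpha=0$.

The proofs start from an expansion of the solution in weakly damped modes. For a wave equation coupled with a heat equation, such modes were analyzed by Zhang and Zuazua \cite{ZZ1,ZZ2}, who also observed that they are exponentially small, in the square root of the frequency, at the far end of the parabolic part. Fast decay of one solution makes its modal coefficients so small that the wave arriving at the interface is quasianalytic in the sense of Levinson and Beurling (\cite{Levinson}, \cite[Chapter VII]{Koosis}). For localized data this wave must then vanish. To conclude that the data vanish too, we prove a unique continuation property across the degenerate interface. The examples showing sharpness use Ingham's construction \cite{Ingham}.

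Section 2 contains the functional setting and the statements. The modal expansion is derived in Section 3. Sections 4 and 5 prove the two theorems, and Section 6 summarizes them.

\section{Main Results and Preliminaries}

Let $\cH=H_0^1(-1,1)\times L^2(-1,1)$, with $\|(u,v)\|^2=\int_{-1}^1(|u'|^2+|v|^2)dx$, and let
$$
\cA(u,v)=(v,(u'+bv')'),\qquad
D(\cA)=\{(u,v)\in\cH:\ v\in H^1_0(-1,1),\ u'+bv'\in H^1(-1,1)\}.
$$
The solution of \eqref{system} is $U(t)=e^{t\cA}U_0$, by the following known result (\cite{CLL}; see \cite[Lemma 2.1]{HLZ}).

\begin{lemma}\label{l-known}
The operator $\cA$ generates a $C_0$-semigroup of contractions on $\cH$, and its resolvent set contains $i\mathbb R$.
\end{lemma}

For $\lambda\notin(-\infty,0]$ we write the equation $(\lambda-\cA)(u,v)=U_0$ in terms of $v$ and the stress $T=u'+bv'$. It is equivalent to $u=(v+u_0)/\lambda$ and
\begin{equation}\label{res}
T'=\lambda v-v_0,\qquad (1+\lambda b)v'=\lambda T-u_0',
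\end{equation}
with $v\in H_0^1(-1,1)$ and $T\in H^1(-1,1)$. Moreover,
\begin{equation}\label{uprime}
u'=\frac{T+bu_0'}{1+\lambda b}.
\end{equation}

We shall also use the two-constants theorem for a slit disc, in the following form.

\begin{lemma}\label{l-two}
There is an absolute constant $\vartheta\in(0,1)$ with the following property. Let $t\in\mathbb R$, and let $f$ be holomorphic with $|f|\le A_1$ in the disc $|\zeta-t|<2r$. If $|f|\le A_0\le A_1$ on $[t-r,t]$ or on $[t,t+r]$, then $|f|\le A_0^{\vartheta}A_1^{1-\vartheta}$ on $[t-r,t+r]$.
\end{lemma}

Set
\begin{equation}\label{exponents}
\theta=\frac{1-\alpha}{2-\alpha},\qquad p=1+\frac1\theta=\frac{3-2\alpha}{1-\alpha},\qquad
\sigma=\frac1{1+2\theta}=\frac{2-\alpha}{4-3\alpha},
\end{equation}
and
\begin{equation}\label{constants}
c_\alpha=(2-\alpha)^{1-2\theta}\,\frac{\Gamma(1-\theta)}{\Gamma(\theta)},\qquad
\kappa=\frac{\cos(\pi\theta/2)}{c_\alpha}.
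\end{equation}
Powers of complex numbers are principal values. The letters $c,C$ denote positive constants that may change from line to line. We can now state the results.

\begin{theorem}\label{th1}
Assume \eqref{H}. Let $M:[1,\infty)\to[0,\infty)$ be nondecreasing, and let $J\subset(-1,0)$ be a nonempty open interval. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\displaystyle\int_1^\infty\big(M(t)/t\big)^p\,dt<\infty$.
\item[\rm(b)] There is $U_0=(0,v_0)$ with $0\ne v_0\in C_c^\infty(J)$ and $\|e^{t\cA}U_0\|=O(e^{-M(t)})$.
\item[\rm(c)] There is a nonzero localized $U_0\in\cH$ with $\|e^{t\cA}U_0\|=O(e^{-M(t)})$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{H}, and let $U_0\in\cH$ be nonzero and localized. Then $U(t)\neq0$ for all $t$,
$$
\int_1^\infty\Big(\frac1t\log\frac{\|U_0\|}{\|U(t)\|}\Big)^pdt<\infty,
\qquad\text{and}\qquad
\lim_{t\to\infty}t^{-\frac{2-\alpha}{3-2\alpha}}\log\|U(t)\|=0 .
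$$
\end{corollary}

\begin{theorem}\label{th2}
Assume \eqref{H}. Let $0\ne U_0\in\cH$, and suppose that $d=\min(\supp u_0\cup\supp v_0)$ is positive. Then there is $d_*\in[d,1]$ such that
\begin{equation}\label{limit}
\lim_{t\to\infty}t^{-\sigma}\log\|e^{t\cA}U_0\|
=-\frac1\sigma\left(\frac{\kappa\,d_*^{\,1-\alpha}}{2^\theta(1-\alpha)^{2\theta}}\right)^{\sigma}.
\end{equation}
If $u_0=0$ or $v_0=0$, then $d_*=d$.
\end{theorem}

\section{The Resolvent and the Weakly Damped Modes}

Let $\Sigma=\{\lambda:\ |\lambda|\ge R,\ |\arg\lambda|\le3\pi/4\}$, where $R$ is large. In $\Sigma$ we have
\begin{equation}\label{sector}
|1+\lambda b|\ge c(1+|\lambda|b).
\end{equation}
We first solve \eqref{res} on the damped half.

\begin{lemma}\label{l-imp}
If $R$ is large enough and $\lambda\in\Sigma$, then \eqref{res} has a unique solution $(v_D,T_D)$ on $(0,1)$ with $v_D(0)=v_D(1)=0$. The homogeneous system has a unique solution $(v,T)=(\phi,\psi)$ on $(0,1)$ with $\phi(0)=1$, $\phi(1)=0$. These solutions are holomorphic in $\lambda$, and their $H^1$ norms are bounded by a fixed power of $|\lambda|$, uniformly for $\|U_0\|\le1$. Moreover,
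\begin{equation}\label{Z}
Z(\lambda):=-\psi(0)=c_\alpha\lambda^\theta(1+o(1)),\qquad\lambda\to\infty\text{ in }\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
On $H^1(0,1)$ consider the bilinear forms
$$
B(f,\chi)=\int_0^1\Big(f'\chi'+\frac{\lambda^2f\chi}{1+\lambda b}\Big)dx,\qquad
B_0(f,\chi)=\int_0^1\Big(f'\chi'+\frac{\lambda f\chi}{b}\Big)dx,
$$
and the norm $\|\chi\|_\lambda^2=\int_0^1(|\chi'|^2+|\lambda|b^{-1}|\chi|^2)dx$. System \eqref{res} with $v(0)=a$, $v(1)=0$ is equivalent to $v=(T'+v_0)/\lambda$ and
\begin{equation}\label{weak}
B(T,\chi)=-\lambda a\chi(0)+\int_0^1\Big(\frac{\lambda u_0'\chi}{1+\lambda b}-v_0\chi'\Big)dx,\qquad\chi\in H^1(0,1).
\end{equation}

Put $\ell=|\lambda|^{-1/(2-\alpha)}=|\lambda|^{\theta-1}$. Since $|\lambda|/b\ge\ell^{-2}$ on $(0,\ell)$,
\begin{equation}\label{trace}
\sup_{[0,\ell]}|\chi|^2\le\frac2\ell\int_0^\ell|\chi|^2dx+2\ell\int_0^\ell|\chi'|^2dx\le2\ell\|\chi\|_\lambda^2 .
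\end{equation}
Let $0<\eta\le1$. We use \eqref{trace} on $(0,\eta\ell)$, and $|\lambda|b\ge\eta^\alpha|\lambda|^{2\theta}$ on $(\eta\ell,1)$. Together with \eqref{sector}, this gives
$$
\int_0^1\Big|\frac{\lambda^2}{1+\lambda b}-\frac\lambda b\Big||\chi|^2dx
=\int_0^1\frac{|\lambda||\chi|^2}{b|1+\lambda b|}dx
\le C\big(\eta^{1-\alpha}+\eta^{-\alpha}|\lambda|^{-2\theta}\big)\|\chi\|_\lambda^2 .
$$
Taking $\eta=|\lambda|^{-2\theta}$, we get
\begin{equation}\label{pert}
|B(f,\chi)-B_0(f,\chi)|\le o(1)\|f\|_\lambda\|\chi\|_\lambda .
\end{equation}
On the other hand, $\Re\big(e^{-\frac i2\arg\lambda}B_0(\chi,\bar\chi)\big)\ge\cos(3\pi/8)\|\chi\|_\lambda^2$. So $B$ is uniformly coercive for large $R$, after the same rotation. The Lax-Milgram lemma applied to \eqref{weak} gives all the assertions except \eqref{Z}. It also gives $\|\psi\|_\lambda\le C|\lambda|\ell^{1/2}$, because $B(\psi,\chi)=-\lambda\chi(0)$.

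Let $\nu=1-\theta$, and let $K_\nu$ be the modified Bessel function. The function $\sqrt x\,K_\nu(2\nu\sqrt\lambda\,x^{1/(2\nu)})$ solves $f''=\lambda x^{-\alpha}f$. Let $\psi_0$ be the multiple of it with $\psi_0'(0)=-1$. The expansion
$$
\frac{2}{\Gamma(\nu)}\Big(\frac\zeta2\Big)^\nu K_\nu(\zeta)=1-\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\Big(\frac\zeta2\Big)^{2\nu}+O(\zeta^2),\qquad \zeta\to0,
$$
and the exponential decay of $K_\nu$ and $K_\nu'$ at infinity (see \cite{Olver}) yield
$$
\psi_0(0)=\frac{\Gamma(1+\nu)}{\Gamma(1-\nu)}\nu^{-2\nu}\lambda^{-\nu}=c_\alpha\lambda^{\theta-1},\qquad
\psi_0'(1)=O(e^{-c|\lambda|^{1/2}}).
$$
Since $B_0(\psi_0,\chi)=\chi(0)+\psi_0'(1)\chi(1)$, we have $\|\psi_0\|_\lambda\le C\ell^{1/2}$. Hence, by \eqref{pert},
$$
\psi(0)+\psi_0'(1)\psi(1)+\lambda\psi_0(0)=B_0(\psi_0,\psi)-B(\psi,\psi_0)=o(|\lambda|\ell)=o(|\lambda|^\theta).
$$
This proves \eqref{Z}.
\end{proof}

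The data enter the resolvent at the interface through the two functions
\begin{align}
E(\lambda)&=\int_{-1}^0\big(v_0\sinh\lambda(x+1)-u_0'\cosh\lambda(x+1)\big)dx,\label{E}\\
F(\lambda)&=\int_0^1\Big(v_0\phi-\frac{u_0'\psi}{1+\lambda b}\Big)dx.\label{F}
\end{align}

\begin{lemma}\label{l-spec}
There are positive integers $N,m$ such that the following holds in $\Sigma_N=\{\lambda\in\Sigma:|\Im\lambda|\ge\pi(N-\frac12)\}$.
\begin{itemize}
\item[\rm(i)] If $\dist(\lambda,i\pi\mathbb Z)\ge1$, then $\lambda$ is in the resolvent set and $\|(\lambda-\cA)^{-1}\|\le C|\lambda|^m$.
\item[\rm(ii)] The spectrum of $\cA$ in $\Sigma_N$ consists of simple poles $\lambda_n$, $|n|\ge N$, of the resolvent, and
\begin{equation}\label{eig}
\lambda_n=i\pi n-\frac{1+o(1)}{c_\alpha(i\pi n)^\theta},\qquad
\Re\lambda_n=-(\kappa+o(1))|\pi n|^{-\theta}.
\end{equation}
\item[\rm(iii)] Let $P_n$ be the spectral projection at $\lambda_n$, and $\beta_n=E(\lambda_n)+F(\lambda_n)\sinh\lambda_n$. Then
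\begin{equation}\label{proj}
\|P_n\|\le C|n|^m,\qquad c|n|^{-m}|\beta_n|\le\|P_nU_0\|\le C|n|^m|\beta_n| .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda\in\Sigma\setminus i\pi\mathbb Z$. The operator $(v,T)\mapsto(T',v')$, with domain $H_0^1\times H^1$, is skew-adjoint in $L^2(-1,0)^2$ and has spectrum $i\pi\mathbb Z$. So \eqref{res} has a unique solution $(v_D,T_D)$ on $(-1,0)$ with $v_D(-1)=v_D(0)=0$, and its $L^2$ norm is at most $\|U_0\|/\dist(\lambda,i\pi\mathbb Z)$. On $(-1,0)$ put
$$
(\phi,\psi)=\big(\sinh\lambda(x+1),\cosh\lambda(x+1)\big)/\sinh\lambda .
$$
On each half of the string,
$$
(T_D\phi-v_D\psi)'=-v_0\phi+\frac{u_0'\psi}{1+\lambda b}.
$$
Integration gives
\begin{equation}\label{TD}
T_D(0-)=-E(\lambda)/\sinh\lambda,\qquad T_D(0+)=F(\lambda).
\end{equation}
A solution of \eqref{res} on $(-1,1)$ with $v(\pm1)=0$ must equal $(v_D,T_D)+a(\phi,\psi)$, where $a=v(0)$. This pair is a solution exactly when its second component is continuous at $0$. By \eqref{TD}, that condition is
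\begin{equation}\label{match}
a\,\Delta(\lambda)=E(\lambda)+F(\lambda)\sinh\lambda,\qquad\Delta(\lambda):=\cosh\lambda+Z(\lambda)\sinh\lambda .
\end{equation}

If $\dist(\lambda,i\pi\mathbb Z)\ge1$, then $|\sinh\lambda|\ge ce^{|\Re\lambda|}$. For such $\lambda$ of large modulus, \eqref{Z} gives $|\cosh\lambda|\le\frac12|Z\sinh\lambda|$. Now (i) follows from \eqref{match}, Lemma \ref{l-imp} and \eqref{uprime}.

By Rouch\'e's theorem, for large $|n|$ the function $\Delta$ has exactly one zero $\lambda_n$ in the disc $|\lambda-i\pi n|<1$, and it is simple. We have $\lambda_n\ne i\pi n$, and $i\pi n$ is in the resolvent set by Lemma \ref{l-known}. The equation $\tanh\lambda_n=-1/Z(\lambda_n)$ gives \eqref{eig}. By \eqref{match}, the resolvent has a simple pole at $\lambda_n$, with residue
$$
P_nU_0=\frac{\beta_n}{\Delta'(\lambda_n)}\,\big(\lambda_n^{-1}\phi,\phi\big)\Big|_{\lambda=\lambda_n}.
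$$
This proves (ii). Cauchy's estimate gives $Z'(\lambda_n)=O(|n|^\theta)$, so $|\Delta'(\lambda_n)|=(1+o(1))|Z(\lambda_n)|$. The norm of $(\lambda_n^{-1}\phi,\phi)$ is bounded by a power of $|n|$. It is bounded below by a positive constant, by the formula for $\phi$ on $(-1,0)$. This gives the second part of \eqref{proj}, after increasing $m$. The first part follows by integrating the resolvent over $|\lambda-i\pi n|=1$.
\end{proof}

We fix $N$ so large that $\pi(N-\frac12)\ge R$ and, for some $c_1,c_2>0$ and all $|n|\geq N$,
\begin{equation}\label{rough}
c_1|n|^{-\theta}\le-\Re\lambda_n\le c_2|n|^{-\theta},\qquad 3|n|\le|\lambda_n|\le4|n| .
\end{equation}
Since $P_nU(t)=e^{\lambda_nt}P_nU_0$, each mode gives the lower bound
\begin{equation}\label{lower}
\|U(t)\|\ge c|n|^{-m}e^{t\Re\lambda_n}\|P_nU_0\| .
\end{equation}
We note in passing that an eigenvector with $n$ of order $t^{1/\theta}$ gives $\|e^{t\cA}\cA^{-1}\|\ge ct^{-1/\theta}$ for $t\ge1$. So the order in \eqref{HLZ} is optimal, a point left open in \cite{HLZ}.

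The next lemma shows that the rest of the solution is analytic in time and exponentially small. No completeness of eigenvectors is needed.

\begin{lemma}\label{l-exp}
Let $k=m+2$, $U_0\in\cH$ and $V(t)=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}U(s)\,ds$. Then
\begin{equation}\label{expansion}
V(t)=\sum_{|n|\ge N}\lambda_n^{-k}e^{\lambda_nt}P_nU_0+Q(t),\qquad t>0,
\end{equation}
where $Q$ is holomorphic in $|\arg t|<\pi/4$. If $\sum\|P_nU_0\|<\infty$, then for some $\varepsilon_0>0$,
\begin{equation}\label{upper}
\|U(t)\|\le\sum_{|n|\ge N}e^{t\Re\lambda_n}\|P_nU_0\|+Ce^{-\varepsilon_0t},\qquad t\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Laplace inversion gives
$$
V(t)=\frac1{2\pi i}\int_{\Re\lambda=2}e^{\lambda t}\lambda^{-k}(\lambda-\cA)^{-1}U_0\,d\lambda .
$$
Let $\omega_0=\pi(N-\frac12)$. By Lemma \ref{l-known}, there is $\varepsilon_0\in(0,1)$ such that $\cA$ has no spectrum in $\{\Re\lambda\ge-\varepsilon_0,\ |\Im\lambda|\le\omega_0\}$. Let $\mathcal C$ be the contour, symmetric about the real axis, whose upper half runs from $-\varepsilon_0$ to $-\varepsilon_0+i\omega_0$, then to $-\omega_0+i\omega_0$, and then to infinity along $\arg\lambda=3\pi/4$.

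We move the line of integration to $\mathcal C$. By Lemma \ref{l-spec}(i), the integrals over the connecting segments $\Im\lambda=\pm\pi(j+\frac12)$ tend to zero as $j\to\infty$. The residues at the $\lambda_n$ give the series in \eqref{expansion}, which converges absolutely by \eqref{proj}. The remainder $Q$ is the sum of the integral over $\mathcal C$ and the residue at $0$. The integral is holomorphic in $|\arg t|<\pi/4$, and the residue is a polynomial of degree less than $k$. In particular $\|Q^{(k)}(t)\|\le Ce^{-\varepsilon_0t}$ for $t\ge1$. If $\sum\|P_nU_0\|<\infty$, we may differentiate \eqref{expansion} $k$ times, and \eqref{upper} follows.
\end{proof}

\section{The Integral Test (Proof of Theorem \ref{th1})}

The necessity of (a) rests on two uniqueness statements. The first is a version of the quasianalyticity theorems of Levinson and Beurling. We include a proof adapted to \eqref{expansion}.

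\begin{lemma}\label{l-qa}
Let $W:\{1,2,\dots\}\to[0,\infty]$ be nondecreasing, with $\sum W(n)/n^2=\infty$. Let
$$
y(t)=\sum_{|n|\ge N}a_ne^{\lambda_nt}+q(t),\qquad |a_n|\le Cn^{-2}e^{-W(|n|)},
$$
where $q$ is holomorphic in a neighbourhood of $(0,\infty)$. If $y$ vanishes on a compact interval $I_0\subset(0,\infty)$ of positive length, then $y=0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
We may replace $W(n)$ by $\min(W(n),n)$. The series still diverges: either only finitely many terms change, or infinitely many tails of the new series are at least $1$.

Let $\vartheta$ be as in Lemma \ref{l-two}. For $j\ge0$ put $w_j=(4/\vartheta)^j$, and let $n_j$ be the least $n$ with $W(n)\ge w_j$. Then $n_j\ge w_j$. Also
$W(n)\le1+\frac4\vartheta\sum_{j:\,n_j\le n}w_j$. Dividing by $n^2$ and summing, we obtain $\sum_jw_j/n_j=\infty$.

Fix a compact interval $I$ with $I_0\subset I\subset(0,\infty)$. Choose $0<\delta\le\min(|I_0|,\vartheta/16)$ such that $q$ is holomorphic and bounded within distance $2\delta$ of $I$. Put $r_j=\delta w_j/n_j$, so that $r_j\le\delta$ and $\sum r_j=\infty$. Let $y_j$ be obtained from $y$ by deleting the terms with $|n|\ge n_j$. By \eqref{rough},
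$$
|y-y_j|\le Ce^{-w_j}\ \text{ on }I,\qquad
|y_j(\zeta)|\le Ce^{8n_jr_j}\le Ce^{\vartheta w_j/2}\ \text{ if }\dist(\zeta,I)<2r_j .
$$

Suppose that $|y|\le e^{-w_j}$ on a closed interval $I'$ with $I_0\subset I'\subset I$. Then $|y_j|\le Ce^{-w_j}$ on $I'$. Apply Lemma \ref{l-two} to $y_j$ at both ends of $I'$. At every point of $I$ within distance $r_j$ of $I'$ we get
$$
|y|\le Ce^{-\vartheta w_j/2}=Ce^{-2w_{j-1}}\le e^{-w_{j-1}},
$$
provided that $j>j_0$, where $j_0$ does not depend on $I'$.

Given $l\ge j_0$, choose $j$ with $r_{l+1}+\dots+r_j\ge|I|$. Start from $I'=I_0$ and apply the last step with the indices $j,j-1,\dots,l+1$. This gives $|y|\le e^{-w_l}$ on $I$. Letting $l\to\infty$, we conclude that $y=0$ on $I$.
\end{proof}

The second statement says that no motion can remain confined to the damped half. Its proof is postponed to the end of this section.

\begin{lemma}\label{l-uc}
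Let $U_0\in\cH$ vanish on $(-1,0)$. If $F(\lambda)=0$ for all large real $\lambda$, then $U_0=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
Clearly (b) implies (c).

\medskip\noindent{\bf (c) implies (a).} Let $U_0$ be as in (c), and define the nondecreasing function
$$
W(n)=\sup_{t\ge1}\big(M(t)-c_2tn^{-\theta}\big)_+\in[0,\infty].
$$
By \eqref{lower} and \eqref{rough},
\begin{equation}\label{small}
\|P_nU_0\|\le C|n|^me^{-W(|n|)} .
\end{equation}
We claim that
\begin{equation}\label{claim}
\sum_{n\ge1}W(n)/n^2<\infty .
\end{equation}

Suppose not. On $(-1,0)\times(0,\infty)$, d'Alembert's formula and the boundary condition at $x=-1$ give
$$
u_x-u_t=h(t-x),\qquad u_x+u_t=h(t+x+2),
$$
with $h\in L^2_{\rm loc}[0,\infty)$. Since $U_0$ is localized, $h$ vanishes on a subinterval of $(0,1)$. For small $\eta>0$ consider the bounded functional $\Lambda(u,v)=\int_{-\eta}^0(u'-v)dx$ on $\cH$. The function $\Lambda U(t)=\int_t^{t+\eta}h(s)ds$ vanishes on an interval. On that interval, $\Lambda V$ agrees with a polynomial $q_0$ of degree less than $k$. By \eqref{expansion} and \eqref{small}, Lemma \ref{l-qa} applies to $\Lambda V-q_0$. Hence $\Lambda V=q_0$, and so $\Lambda U=0$, on $(0,\infty)$.

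As $\eta$ is arbitrarily small, $h=0$. Thus $U(t)$ vanishes on $(-1,0)$ for all $t\ge0$. It follows that $E=0$. Taking Laplace transforms, we also find $a=0$ in \eqref{match} for large real $\lambda$. So $F(\lambda)=0$ for these $\lambda$, and Lemma \ref{l-uc} gives $U_0=0$. This contradiction proves \eqref{claim}.

In particular $W$ is finite, and $M(t)\le W(n)+c_2tn^{-\theta}$ for all $t,n\ge1$. Hence $M(t)/t$ is bounded, and for $j\ge0$,
$$
\big|\{t\ge1:\ M(t)/t>2c_22^{-j\theta}\}\big|\le c_2^{-1}2^{j\theta}W(2^j).
$$
We sum over these level sets. Since $\theta p=1+\theta$, \eqref{claim} gives
$$
\int_1^\infty\Big(\frac{M(t)}t\Big)^pdt\le C\sum_{j\ge0}2^{-j\theta p}2^{j\theta}W(2^j)=C\sum_{j\ge0}2^{-j}W(2^j)<\infty .
$$

\medskip\noindent{\bf (a) implies (b).} By monotonicity, $\int_t^\infty(M(s)/s)^pds\ge M(t)^pt^{1-p}/(p-1)$. Thus
\begin{equation}\label{littleo}
M(t)=o(t^{1-1/p}).
\end{equation}
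This time we put
$$
W(\omega)=\int_1^\infty\Big(\frac{2M(s)}s-c_1\omega^{-\theta}\Big)_+ds,\qquad\omega>0 .
$$
The function $W$ is nondecreasing. Restricting the integral to $(t,2t)$ shows that
\begin{equation}\label{legendre}
W(\omega)+c_1t\omega^{-\theta}\ge M(t),\qquad t\ge1 .
\end{equation}
By Fubini's theorem, $\int_0^\infty W(\omega)\omega^{-2}d\omega=C\int_1^\infty(M(s)/s)^pds<\infty$. Therefore the integers $N_j=\lceil W(2^{j+1})+j^2\rceil$ satisfy $\sum_{j\ge1}2^{-j}N_j<\infty$.

Choose $j_0\geq1$ with $\sum_{j\ge j_0}2^{-j}N_j<|J|/2$. Following \cite{Ingham}, take $N_j$ copies of the uniform probability measure on $[-2^{-j},2^{-j}]$ for each $j\ge j_0$, convolve all of them, and translate the result to the midpoint $x_J$ of $J$. We obtain a probability measure $v_0$ with compact support in $J$, and
$$
\int e^{\lambda x}v_0(dx)=e^{\lambda x_J}\prod_{j\ge j_0}\Big(\frac{\sinh(2^{-j}\lambda)}{2^{-j}\lambda}\Big)^{N_j}.
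$$
For $|\Re\lambda|\le1$, the $j$-th quotient has modulus at most $e^{2^{-j}}\min(1,2^j/|\lambda|)$. So the transform is bounded by $Ce^{-N_j}$ when $|\Re\lambda|\le1$, $|\lambda|\ge3\cdot2^j$ and $j\ge j_0$. Since $N_j\ge j^2$, the measure $v_0$ has a smooth density, which we also call $v_0$.

Take $U_0=(0,v_0)$, so that $F=0$. By \eqref{E} and \eqref{rough}, $|\beta_n|\le Ce^{-W(|n|)-j^2}$ for $2^j\le|n|<2^{j+1}$. Hence $\|P_nU_0\|\le Cn^{-2}e^{-W(|n|)}$ by \eqref{proj}. Now \eqref{upper}, \eqref{legendre} and \eqref{littleo} give
$$
\|U(t)\|\le C\sum_{|n|\ge N}n^{-2}e^{-W(|n|)-c_1t|n|^{-\theta}}+Ce^{-\varepsilon_0t}\le Ce^{-M(t)} .
$$
This is (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $U(t)$ vanished at some time, (c) would hold with $M(t)=t$, which violates (a). So we may apply Theorem \ref{th1} to the nondecreasing function $M(t)=\log(\|U_0\|/\|U(t)\|)$. The last assertion is \eqref{littleo}, since $1-\frac1p=\frac{2-\alpha}{3-2\alpha}$.
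\end{proof}

It remains to prove the unique continuation property.

\begin{proof}[Proof of Lemma \ref{l-uc}]
First let $\alpha=0$. Then $\phi=\sinh(\zeta(1-x))/\sinh\zeta$ on $(0,1)$, where $\zeta^2=\lambda^2/(1+\lambda)$. For $f\in L^2(0,1)$ put $\widehat f(\zeta^2)=\int_0^1f(x)\zeta^{-1}\sinh(\zeta(1-x))dx$, an entire function of $\zeta^2$. We integrate by parts in \eqref{F}, using $u_0(0)=u_0(1)=0$, and continue analytically. This gives
$$
\widehat v_0\Big(\frac{\lambda^2}{1+\lambda}\Big)+\frac\lambda{1+\lambda}\,\widehat u_0\Big(\frac{\lambda^2}{1+\lambda}\Big)=0,\qquad\lambda\ne-1 .
$$
The substitution $\lambda\mapsto-\lambda/(1+\lambda)$ preserves $\lambda^2/(1+\lambda)$ and turns $\lambda/(1+\lambda)$ into $-\lambda$. Comparing the two identities, we get $\widehat u_0=\widehat v_0=0$. So all the sine coefficients of $u_0$ and $v_0$ vanish.

Now let $0<\alpha<1$. Let $(v,T)(x,\lambda)$ be the solution of \eqref{res} on $[0,1]$ with $v(0)=T(0)=0$. For fixed $x\in(0,1]$ it is holomorphic in $\lambda\notin(-\infty,-1/b(x)]$. By \eqref{TD}, it equals $(v_D,T_D)$ for large real $\lambda$. Hence
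\begin{equation}\label{v1}
v(1,\lambda)=0,\qquad\lambda\notin(-\infty,-1].
\end{equation}
For $\Re\lambda>0$, the extension of $(v,T)$ by zero therefore solves the resolvent problem on $(-1,1)$, and
\begin{equation}\label{HY}
\|v(\cdot,\lambda)\|_{L^2}\le\|U_0\|/\Re\lambda .
\end{equation}
We shall show that $T(x,\cdot)$ is an entire function of order at most $1/2$.

\medskip\noindent{\bf Step 1. Boundary values on the cut.} Put $\mu=-1/\lambda$, so that the cut $\lambda<-1$ becomes $0<\mu<1$. For nonreal $\mu$ define
$$
L(x)=\int_0^x\frac{ds}{b(s)-\mu},\qquad S(x)=\int_0^x\frac{u_0'(s)\,ds}{b(s)-\mu},\qquad w=v-LT+\lambda^{-1}S .
$$
Since $1+\lambda b=\lambda(b-\mu)$, system \eqref{res} becomes
\begin{equation}\label{gauge}
T'=\lambda(w+LT)-S-v_0,\qquad w'=-LT',\qquad w(0)=T(0)=0 .
\end{equation}
This is a linear system for $(w,T)$. Its coefficients and source terms lie in $L^1(0,1)$ whenever $L,S\in L^2(0,1)$. By Gronwall's inequality, $(w,T)\in C([0,1])^2$ depends continuously on $(\lambda,L,S)\in\mathbb C\times L^2\times L^2$. For bounded $|\lambda|$ and $\|L\|_{L^2}$, we also have
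\begin{equation}\label{gron}
\sup_{[0,1]}|T|\le C(1+\|S\|_{L^2}).
\end{equation}

Let $g(r)=\alpha^{-1}r^{1/\alpha-1}$, which is bounded on $(0,1)$. The substitution $r=b(s)$ gives, for $\Re\mu>0$,
$$
L(x)=g(\mu)\log\Big(1-\frac{b(x)}\mu\Big)+\int_0^{b(x)}\frac{g(r)-g(\mu)}{r-\mu}dr .
$$
The last integral is continuous in $(x,\mu)$, also for real $\mu>0$. Thus $\mu\mapsto L\in L^2(0,1)$ extends continuously to the cut from either side. The same substitution gives
$$
S=\int_0^1\frac{u_0'(r^{1/\alpha})\,g(r)\,\mathbf 1_{(r^{1/\alpha},1)}}{r-\mu}\,dr .
$$
This is the Cauchy integral of a square integrable function of $r$ with values in the Hilbert space $L^2(0,1)$. It therefore belongs to the vector-valued Hardy space $H^2$ in each of the half-planes $\pm\Im\mu>0$. So, for $\mu=r\pm i\delta$ and $\delta\downarrow0$, the function $S$ converges in $L^2(0,1)$ for almost every $r$, and $\int\|S\|^2_{L^2}dr$ stays bounded.

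Consequently, for almost every $r\in(0,1)$, the pair $(w,T)$ has limits $(w_\pm,T_\pm)$, uniformly on $[0,1]$. By \eqref{gron}, for fixed $x$ the convergence of $T$ also holds in $L^1_{\rm loc}((0,1),dr)$.

\medskip\noindent{\bf Step 2. The two boundary values agree.} Fix such an $r$, and write $r=b(y)$ and $\lambda=-1/r$. The function $v=w+LT-\lambda^{-1}S$ has limits $v_\pm$ in $L^2$. On compact subsets of $[0,1]\setminus\{y\}$, system \eqref{res} is regular. There $v$ converges uniformly, and $(v_\pm,T_\pm)$ solve \eqref{res}. Both pairs vanish at $0$, and $v_\pm(1)=0$ by \eqref{v1}. Hence $\Theta=T_+-T_-$ is continuous on $[0,1]$, vanishes on $[0,y]$, and satisfies
$$
\Theta''=-\frac{\Theta}{r(b-r)}\ \text{ on }(y,1],\qquad\Theta'(1)=0 .
$$
In the variable $\xi=x/y$ the equation is
$$
f_{\xi\xi}=-\frac{\gamma f}{\xi^\alpha-1},\qquad\gamma=y^{2-2\alpha}.
$$
The point $\xi=1$ is a regular singular point with exponents $0$ and $1$. The solutions that tend to zero there are the multiples of the Frobenius solution $f(\xi,\gamma)=(\xi-1)+O((\xi-1)^2)$, which is jointly real analytic in $\xi>0$ and $\gamma\in\mathbb R$. So $\Theta=0$ unless $f_\xi(1/y,y^{2-2\alpha})=0$. The left side of this equation is real analytic in $y>0$ and equals $1$ at $y=1$. It thus has at most countably many zeros, and $T_+=T_-$ for almost every $r$.

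By Morera's theorem, $T(x,\cdot)$ extends holomorphically across $(-\infty,-1)$. For $0<x<1$ it is already holomorphic near $-1$, so it is entire.

\medskip\noindent{\bf Step 3. Growth.} Let $\lambda=\varrho e^{i\varphi}$, with $\varrho\ge1$ and $\epsilon=|\sin\varphi|>0$. Then $|1+\lambda b|\ge\epsilon\max(1,\varrho b)$. By \eqref{res}, the function $X=|T|+(\varrho\epsilon)^{1/2}|v|$ satisfies
$$
X'\le(\varrho/\epsilon)^{1/2}\big(b^{-1}X+|u_0'|\big)+|v_0| .
$$
Since $1/b\in L^1(0,1)$, we get $\log^+|T(x,\lambda)|\le C\varrho^{1/2}|\sin\varphi|^{-1/2}$. The right side is integrable in $\varphi$. Poisson's inequality for the subharmonic function $\log^+|T(x,\cdot)|$ now shows that $T(x,\cdot)$ has order at most $1/2$.

For $0<x<1$, the function
$$
\lambda\mapsto\int_0^xv(s,\lambda)ds=\frac1\lambda\Big(T(x,\lambda)+\int_0^xv_0\,ds\Big)
$$
is therefore entire of order at most $1/2$. By \eqref{HY}, it is bounded on $\Re\lambda=1$ and tends to zero as $\lambda\to+\infty$. By the Phragm\'en-Lindel\"of and Liouville theorems, it vanishes. So $v=0$. Then \eqref{res} shows that $T$ is independent of $\lambda$ and that $\lambda T=u_0'$. Hence $T=0$, $u_0'=0$ and $v_0=0$.
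\end{proof}

\section{Data in the Damped Part (Proof of Theorem \ref{th2})}

Let $U_0$ and $d$ be as in Theorem \ref{th2}. Then $0<d<1$ and $E=0$, so we have to estimate $F(\lambda_n)$ from both sides. Put
$$
\lambda=z^2,\qquad z_n=\sqrt{\lambda_n},\qquad s=s(x)=\int_0^xb^{-1/2}=\frac{2}{2-\alpha}x^{1-\alpha/2},\qquad s_1=s(1).
$$
Let $(\phi_1,\psi_1)$ solve the homogeneous system \eqref{res}, with $\phi_1(1)=0$ and $\psi_1(1)=1$.

Fix $x_0\in(0,1)$. On $[x_0,1]$ this solution is holomorphic in $|\lambda|>1/b(x_0)$. For large $|z|$ we have $\psi_1''=(z^2/b+O(1))\psi_1$ there. The Liouville substitution $\psi_1=b^{1/4}y(s)$ leads to
$$
y_{ss}=(z^2+O(1))y,\qquad y(s_1)=1,\quad y_s(s_1)=-\alpha/4 .
$$
Recall that $\phi_1=\psi_1'/z^2$. Variation of constants and Gronwall's inequality give
\begin{equation}\label{wkb}
\begin{aligned}
\psi_1&=b^{1/4}\cosh z(s_1-s)+O\big(|z|^{-1}e^{(s_1-s)\Re z}\big),\\
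z\phi_1&=-b^{-1/4}\sinh z(s_1-s)+O\big(|z|^{-1}e^{(s_1-s)\Re z}\big),
\end{aligned}
\end{equation}
uniformly for $x\in[x_0,1]$, $\Re z\ge0$ and large $|z|$.

Choose $z_0>b(d)^{-1/2}$ such that \eqref{wkb} holds on $[d,1]$ for $|z|\ge z_0$, and set
$$
F_1(\lambda)=\int_d^1\Big(v_0\phi_1-\frac{u_0'\psi_1}{1+\lambda b}\Big)dx .
$$
This function is holomorphic in $|\lambda|>1/b(d)$, and
\begin{equation}\label{F1}
|F_1(z^2)|\le Ce^{(s_1-s(d))\Re z},\qquad\Re z\ge0,\ |z|\ge z_0 .
\end{equation}
For large $\lambda\in\Sigma$, the uniqueness in Lemma \ref{l-imp} shows that $\phi_1(0,\lambda)\ne0$ and
\begin{equation}\label{FF1}
F(\lambda)=F_1(\lambda)/\phi_1(0,\lambda).
\end{equation}

\begin{lemma}\label{l-type}
There is $d_*\in[d,1]$ such that $G(z)=e^{-(s_1-s(d_*))z}F_1(z^2)$ is bounded in $\Re z\ge z_0$, while $e^{\delta z}G(z)$ is unbounded there for every $\delta>0$. If $u_0=0$ or $v_0=0$, then $d_*=d$.
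\end{lemma}

\begin{proof}
Let $\tau_*$ be the infimum of the real numbers $\tau$ for which $e^{-\tau z}F_1(z^2)$ is bounded in $\Re z\ge z_0$. By \eqref{F1}, $\tau_*\le s_1-s(d)$.

Suppose that $\tau_*<0$. Using \eqref{F1} in the strip $0\le\Re z\le z_0$, we see that $F_1$ is bounded near $\lambda=\infty$, so its singularity there is removable. It also decays faster than any power along the positive axis. Hence $F_1=0$, which contradicts \eqref{FF1} and Lemma \ref{l-uc}.

Thus $\tau_*=s_1-s(d_*)$ for some $d_*\in[d,1]$. For every $\tau>\tau_*$, the maximum principle for bounded functions in a half-plane gives
$$
|e^{-\tau(z-z_0)}F_1(z^2)|\le\sup_{\Re\zeta=z_0}|F_1(\zeta^2)|,\qquad \Re z\geq z_0 .
$$
Letting $\tau\downarrow\tau_*$ proves the first assertion.

If $u_0=0$, put $f=b^{1/4}v_0$ and $j=1$. If $v_0=0$, put $f=b^{-1/4}u_0'$ and $j=2$. We regard $f$ as a function of $s$, extended by zero. In both cases $f\in L^2$ and $\min\supp f=s(d)$. By \eqref{wkb},
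\begin{equation}\label{laplace}
-2z^je^{-s_1z}F_1(z^2)=\int_{s(d)}^{s_1}f(s)e^{-zs}\big(1+(-1)^je^{-2z(s_1-s)}+\epsilon(s,z)\big)ds,
\end{equation}
where $\epsilon(s,z)$ is holomorphic in $\Re z>z_0$ and $|\epsilon(s,z)|\le C/|z|$. By the Paley-Wiener theorem,
$$
\epsilon(s,z)=\int_0^\infty K(s,r)e^{-zr}dr,\qquad\int_0^\infty|K(s,r)|^2e^{-2z_0r}dr\le C .
$$
So the right side of \eqref{laplace} is the Laplace transform of
$$
\widetilde f(s)=f(s)+(-1)^jf(2s_1-s)+\int_0^sK(r,s-r)f(r)\,dr .
$$
The left side is $O(|z|^2e^{-s(d_*)\Re z})$. Dividing by $z^3$ and applying the Paley-Wiener theorem again, we find that $\widetilde f=0$ on $(0,s(d_*))$.

Suppose that $d_*>d$, and let $I=(s(d),s(d)+\eta)$ with $\eta>0$ small. On $I$, both $\widetilde f(s)$ and $f(2s_1-s)$ vanish. Minkowski's inequality gives
$$
\|f\|_{L^2(I)}\le C\|f\|_{L^1(I)}\le C\eta^{1/2}\|f\|_{L^2(I)} .
$$
For small $\eta$ this forces $f=0$ on $I$, contrary to the definition of $d$.
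\end{proof}

\begin{lemma}\label{l-coef}
As $|n|\to\infty$,
\begin{equation}\label{coef}
\|P_nU_0\|=|G(z_n)|\exp\Big(-(s(d_*)+o(1))\sqrt{\pi|n|/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take $z=z_n$ and $X=|\psi_1|+|z\phi_1|$. By \eqref{eig}, $\Re z_n=(1+o(1))\sqrt{\pi|n|/2}$. For fixed $x_0\in(0,1)$, \eqref{wkb} gives $\log X(x_0)=(s_1-s(x_0))\Re z_n+O(1)$. By \eqref{sector} and the homogeneous system, $|X'|\le C|z|b^{-1}X$. Hence
$$
|\log X(0)-\log X(x_0)|\le C|z_n|x_0^{1-\alpha},
$$
with $C$ independent of $x_0$. Moreover $X(0)=(|Z(\lambda_n)|+|z_n|)|\phi_1(0,\lambda_n)|$. Since $x_0$ is arbitrarily small,
$$
\log|\phi_1(0,\lambda_n)|=(s_1+o(1))\Re z_n .
$$
Finally, $|\sinh\lambda_n|$ is comparable to $|n|^{-\theta}$. So \eqref{coef} follows from \eqref{proj} and \eqref{FF1}.
\end{proof}

The factor $G(z_n)$ may vanish for some $n$. To get a lower bound at all large times, we show that it cannot be small throughout a long block of indices.

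\begin{lemma}\label{l-block}
Let $0<\varepsilon<1$. For every sufficiently large $\varrho$ there is an integer $n\in[\varrho^2,(1+\varepsilon)\varrho^2]$ with $|G(z_n)|\ge e^{-\varepsilon\varrho}$.
\end{lemma}

\begin{proof}
Suppose that this fails along a sequence $\varrho\to\infty$. Let $q=\lfloor\delta\varrho\rfloor$, where $\delta>0$ will be chosen below. For $1\le j\le q$ put
$$
n_j=\lceil\varrho^2\rceil+j\Big\lfloor\frac{\varepsilon\varrho^2}{2q}\Big\rfloor,\qquad\zeta_j=z_{n_j}-z_0 .
$$
For large $\varrho$, all the $n_j$ lie in $[\varrho^2,(1+\varepsilon)\varrho^2]$. By \eqref{eig}, with constants independent of $\delta$ and $\varepsilon$,
$$
c\varrho\le\Re\zeta_j\le|\zeta_j|\le C\varrho,\qquad
|\zeta_j-\zeta_l|=\frac{|\lambda_{n_j}-\lambda_{n_l}|}{|z_{n_j}+z_{n_l}|}\ge\frac{c\,\varepsilon\varrho|j-l|}q .
$$
Consider the Blaschke product $\cB(\zeta)=\prod_{j=1}^q(\zeta-\zeta_j)/(\zeta+\bar\zeta_j)$ in $\Re\zeta>0$. Let $\cB_j$ be the same product without its $j$-th factor. Then
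$$
|\cB_j(\zeta_j)|\ge(c\varepsilon/q)^{q-1}(j-1)!\,(q-j)!\ge(c_3\varepsilon)^q
$$
for a constant $c_3\in(0,1)$. Here we used $(j-1)!(q-j)!\ge2^{1-q}(q-1)!$ and $q!\ge(q/e)^q$.

Fix $\delta$ with $\delta\log(1/(c_3\varepsilon))<\varepsilon$. The interpolant
$$
H(\zeta)=\sum_{j=1}^qG(z_{n_j})\frac{\cB_j(\zeta)}{\cB_j(\zeta_j)}
$$
then satisfies $|H|\le qe^{-\varepsilon\varrho}(c_3\varepsilon)^{-q}=o(1)$ in $\Re\zeta>0$. The bounded function $G(z_0+\zeta)-H(\zeta)$ vanishes at every $\zeta_j$. Therefore
$$
|G(z_0+\zeta)|\le(\sup|G|+o(1))\,|\cB(\zeta)|+o(1).
$$
For $|\zeta|\le\varrho$ we have
$$
\Big|\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}\Big|^2=1-\frac{4\Re\zeta\,\Re\zeta_j}{|\zeta+\bar\zeta_j|^2}\le e^{-c\Re\zeta/\varrho}.
$$
Keeping $\zeta$ fixed and letting $\varrho\to\infty$, we obtain $|G(z_0+\zeta)|\le Ce^{-c\delta\Re\zeta}$ in the whole half-plane $\Re\zeta>0$. This contradicts Lemma \ref{l-type}.
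\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $d_*$ be given by Lemma \ref{l-type}. Put
$$
a_*=s(d_*)/\sqrt2,\qquad\Phi_t(\omega)=a_*\sqrt\omega+\kappa t\omega^{-\theta},\qquad\omega>0 .
$$
The minimum of $\Phi_t$ is attained at $\omega_t=(2\theta\kappa t/a_*)^{2\sigma}$. It equals $K_*t^\sigma$, where
$$
K_*=\frac1\sigma\Big(\kappa\Big(\frac{a_*}{2\theta}\Big)^{2\theta}\Big)^\sigma
=\frac1\sigma\left(\frac{\kappa\,d_*^{\,1-\alpha}}{2^\theta(1-\alpha)^{2\theta}}\right)^{\sigma}.
$$

Let $0<\varepsilon<1$. Since $G$ is bounded, \eqref{coef} and \eqref{eig} show that for all large $|n|$ and all $t\ge0$,
$$
e^{t\Re\lambda_n}\|P_nU_0\|\le n^{-2}e^{-(1-\varepsilon)\Phi_t(\pi|n|)}\le n^{-2}e^{-(1-\varepsilon)K_*t^\sigma}.
$$
The finitely many other terms in \eqref{upper} decay exponentially. Hence
$$
\limsup_{t\to\infty}t^{-\sigma}\log\|U(t)\|\le-(1-\varepsilon)K_* .
$$

For the lower bound, let $\varrho=\sqrt{\omega_t/\pi}$, which is a constant multiple of $t^\sigma$. For large $t$, take $n$ from Lemma \ref{l-block}. Then $\omega_t\le\pi n\le(1+\varepsilon)\omega_t$, so $\Phi_t(\pi n)\le(1+\varepsilon)K_*t^\sigma$. By \eqref{lower}, \eqref{coef} and \eqref{eig},
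$$
\log\|U(t)\|\ge-(1+o(1))\Phi_t(\pi n)-\varepsilon\varrho\ge-(K_*+C\varepsilon+o(1))t^\sigma .
$$
Letting $\varepsilon\to0$ gives \eqref{limit}. The last assertion of the theorem is part of Lemma \ref{l-type}.
\end{proof}

\section{Conclusion}

Under assumption \eqref{H}, we have determined how far the estimate \eqref{HLZ} can be improved for localized data. The table collects the results for nonzero data. In its second row $M$ is nonnegative and nondecreasing, and in its last row $K>0$ depends on $U_0$.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|}
\hline
initial data & decay of $\|U(t)\|$\\ \hline
in $D(\cA)$ & $O(t^{-\frac{2-\alpha}{1-\alpha}})$, by \cite{HLZ}\\ \hline
localized & $O(e^{-M(t)})$ is possible if and only if $M(t)/t\in L^{\frac{3-2\alpha}{1-\alpha}}(1,\infty)$\\ \hline
supported in $[d,1]$, $d>0$ & always $\exp\big(-(K+o(1))t^{\frac{2-\alpha}{4-3\alpha}}\big)$\\ \hline
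\end{tabular}
\end{center}

The powers $\frac{2-\alpha}{3-2\alpha}$ in Corollary \ref{cor} and $\frac{2-\alpha}{4-3\alpha}$ in Theorem \ref{th2} both tend to $1$ as $\alpha\to1$, in agreement with exponential stability at $\alpha=1$.

Our proofs use the exact form of $b$. In particular, for $\alpha>0$, Lemma \ref{l-uc} relies on $b$ being analytic and strictly increasing on $(0,1]$. We do not know whether Theorem \ref{th1} holds for all coefficients that are merely comparable to $x^\alpha$. When $u_0$ and $v_0$ are both nonzero, we have characterized $d_*$ only through Lemma \ref{l-type}, and a description directly in terms of the data would be of interest.

\end{document}
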